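\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\begin{document}

\mainmatter

\title{A Short Analysis of the Crowdfunding Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the Crowdfunding Game}
\authorrunning{A Short Analysis of the Crowdfunding Game}
\institute{}
\maketitle

\begin{abstract}
In an all-or-nothing crowdfunding campaign, a pledge is binding only if enough other people pledge too. Arieli, Koren and Smorodinsky modeled this as a game in which the product is equally likely to be worth $1$ or $-1$, and buyers receive conditionally independent binary signals of accuracy $p\in(\frac12,1)$. They showed that the game has a unique symmetric non-trivial equilibrium. In that equilibrium, as the population grows, the best probability of a correct funding decision tends to $\frac{3p-1}{2p}$ and the best market penetration tends to $\frac{1}{2p}$. We give a short, self-contained proof of all three theorems. The monotonicity of one ratio gives uniqueness. It also lets us compare the equilibrium with a fixed trial strategy, so that the limit of the equilibrium strategies never has to be computed.

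\keywords{Crowdfunding, Equilibrium, Information Aggregation}
\end{abstract}

\section{Introduction}

Crowdfunding platforms let a firm sell a product before anyone knows whether it is any good. The firm announces a goal, and backers pay only if the goal is met. A backer should therefore ask what the product is worth given that the campaign succeeds. Success is good news, so she may pledge even when her own information is unfavorable. However, the more backers act in this way, the less good news success conveys.

Arieli, Koren and Smorodinsky \cite{AKS17} call the protection offered by the goal \emph{social insurance}, and introduced the crowdfunding game to study it. They characterize its symmetric equilibrium and determine how well a large campaign can screen products and attract buyers. In this paper we give a simpler proof of their three theorems, with the same hypotheses and conclusions. Our starting point is that social insurance weakens steadily as more players rely on it.

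\subsection{Toy model and motivating example}

The following example is taken from \cite{AKS17}. There are three players, each signal is correct with probability $\frac34$, and the product is supplied only if all three buy. Suppose that a player buys for sure after a good signal and with probability $\lambda$ after a bad one. A given pledge is then collected with probability $x=(\frac{3+\lambda}{4})^2$ if the product is good, and with probability $y=(\frac{1+3\lambda}{4})^2$ if it is bad.

A player with a bad signal earns $\frac14x-\frac34y$ by buying, so her choice depends only on whether
$$\frac yx=\Big(\frac{1+3\lambda}{3+\lambda}\Big)^2$$
is below or above $\frac13$. This ratio increases from $\frac19$ to $1$, and so it equals $\frac13$ exactly once, at $\lambda\approx0.302$. We can also bound the equilibrium without solving for it. At the trial value $\lambda=\frac15$ the ratio is $\frac14<\frac13$, so the equilibrium lies above $\frac15$. The general proof consists of the same two steps.

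\subsection{Main findings}

We consider equally likely values $\pm1$ and conditionally independent binary signals of a fixed accuracy $p\in(\frac12,1)$. We reprove the following results of \cite{AKS17}.
\begin{itemize}
\item For every population size $n$ and threshold $B\in\{1,\dots,n\}$, exactly one symmetric equilibrium supplies the product with positive probability (Theorem~\ref{thm:eq}).
\item In that equilibrium, the probability of a correct decision, maximized over $B$, tends to $\frac{3p-1}{2p}$ as $n\to\infty$ (Theorem~\ref{thm:cor}).
\item The expected share of players who receive the product, maximized over $B$, tends to $\frac1{2p}$ (Theorem~\ref{thm:pen}).
\end{itemize}
The tools are one derivative, the variance of a binomial variable, and the weak law of large numbers. As a by-product we obtain explicit bounds for finite $n$. They show that the threshold $n-\lceil\sqrt n\,\rceil$ attains both limits at once.

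\subsection{Related Literature}

The closest work is \cite{AKS17}. Its authors later allowed general priors and prices \cite{AKS18}, and published a journal treatment of the subject \cite{AKS24}. We consider only the original model. The comparison below is with the full proofs in \cite{AKS17}. The proof outlines in the body of \cite{AKS18} take the same route to the two limits. We have not examined the appendix of \cite{AKS18} or the proofs in \cite{AKS24}.

In \cite{AKS17}, uniqueness is obtained by showing that a payoff function has negative slope at each of its zeros, by contradiction and an induction over binomial terms. The asymptotic theorems need a second, separate analysis. The limit of the equilibrium strategy is found, in three cases, for every limiting value of $B/n$. The upper bounds then follow by passing to convergent subsequences of optimal thresholds, excluding low thresholds, and solving a linear program. This route has to rule out candidate limits at which the probability of supply vanishes in both states. There the law of large numbers does not determine the sign of the payoff.\footnote{The possibility arises in Case 2.2 of the proof of Lemma 2 in the arXiv version of \cite{AKS17}, where it is not treated separately.}

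Our proof replaces the slope argument by a direct computation that shows a ratio to be monotone. That monotonicity then makes the second analysis unnecessary. We apply the law of large numbers only to a fixed trial strategy, at which the two probabilities of supply tend to $1$ and $0$. Our upper bounds hold for every $n$ and $B$, so no subsequences are needed.

Several ingredients are borrowed. From \cite{AKS17} we keep the payoff formulas, the argument that high types buy, the use of the derivative of a binomial tail (see also \cite{Feller}), and the use of indifference at thresholds proportional to $n$. The fact behind Lemma~\ref{lem:ratio} is the classical log-concavity of a beta distribution function with parameters at least one; see Bagnoli and Bergstrom \cite{BB05}. Lemma~\ref{lem:size} is a quantitative form of Lemma 3 in \cite{AKS17}, and rests on the standard size-bias identity for sums of indicators \cite{AGK19}. Al-Najjar and Smorodinsky \cite{AS00} study the small influence of a single player in much greater generality. We prove each of these facts in the form in which we use it.

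Other papers study social insurance in different models. Brown and Davies \cite{BD20} identify a ``loser's blessing'' that encourages uninformed investment. Ellman and Hurkens \cite{EH25} determine the limits of efficiency when the entrepreneur sets a rate of return and investors can acquire information. Cong and Xiao \cite{CX23} consider backers who move in sequence.

Section~\ref{sec:model} describes the game and its equilibrium. Section~\ref{sec:asym} treats large populations, Section~\ref{sec:finite} treats finite ones, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{The Crowdfunding Game}\label{sec:model}

Fix $p\in(\frac12,1)$. The game $\Gamma(B,n)$ has $n$ players and a threshold $B\in\{1,\dots,n\}$. The state $\omega$ is $H$ or $L$, with equal probabilities. Player $i$ privately observes a signal $s_i\in\{H,L\}$, and is accordingly called a \emph{high type} or a \emph{low type}. Given $\omega$, the signals are independent and each equals $\omega$ with probability $p$.

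The players simultaneously choose to buy ($a_i=1$) or to opt out ($a_i=0$). Let $S=\sum_i a_i$. The product is supplied if $S\ge B$. In that case every buyer receives $1$ in state $H$ and $-1$ in state $L$. All other payoffs are $0$.

\subsection{Equilibrium}

A strategy specifies a probability of buying for each signal. A profile is a \emph{Bayes-Nash equilibrium} if each type of each player uses only actions that maximize her conditional expected payoff.

\begin{definition}
A profile is \emph{symmetric} if all players use the same strategy. It is \emph{non-trivial} if $\Pr(S\ge B)>0$.
\end{definition}

Let $\sigma^\lambda$ be the symmetric profile in which high types buy for sure and low types buy with probability $\lambda$.

\begin{theorem}[\cite{AKS17}]\label{thm:eq}
For all $n$ and $B\in\{1,\dots,n\}$, the game $\Gamma(B,n)$ has exactly one symmetric non-trivial Bayes-Nash equilibrium. It equals $\sigma^\lambda$ for some $\lambda=\lambda(B,n)\in[0,1)$.
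\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Here we introduce its notation and explain the idea. If every other player buys independently with probability $z$, then a pledge is collected with probability
$$\varphi(z)=\Pr\big(\mathrm{Bin}(n-1,z)\ge B-1\big).$$
The polynomial $\varphi$ is non-decreasing and positive on $(0,1]$, and $\varphi(1)=1$. Under $\sigma^\lambda$, the probabilities that a player buys in states $H$ and $L$ are
$$\lambda_H(\lambda)=p+(1-p)\lambda,\qquad \lambda_L(\lambda)=1-p+p\lambda .$$
Both are at least $\max\{\lambda,1-p\}$. Their average is $\frac{1+\lambda}2$, and $\lambda_L(\lambda)<\lambda_H(\lambda)<1$ when $\lambda<1$.

\begin{definition}
For $\lambda\in[0,1]$, let
$$x(\lambda)=\varphi(\lambda_H(\lambda)),\qquad y(\lambda)=\varphi(\lambda_L(\lambda)),\qquad \rho(\lambda)=\frac{y(\lambda)}{x(\lambda)} .$$
Let $r=\frac{1-p}{p}\in(0,1)$.
\end{definition}

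A small value of $\rho$ means good insurance: a pledge is much less likely to be collected when the product is bad. A low type gains from buying exactly when $\rho(\lambda)<r$. Uniqueness comes from the following lemma.

\begin{lemma}\label{lem:ratio}
If $B\ge2$, then $\rho$ is strictly increasing on $[0,1]$.
\end{lemma}

Two effects work in the same direction. Raising $\lambda$ adds more buyers in state $L$, where low types are more common. Moreover, additional buyers have a larger proportional effect on $\varphi$ in state $L$, where buyers are scarcer.

From now on $\lambda_n=\lambda(B,n)$, $x_n=x(\lambda_n)$ and $y_n=y(\lambda_n)$ denote equilibrium values, with the dependence on $B$ suppressed. A low type earns $(1-p)x_n-py_n$ by buying. She is willing to opt out, since $\lambda_n<1$, and she is indifferent if $\lambda_n>0$. Thus
\begin{equation}\label{eq:low}
y_n\ge r x_n,\qquad\text{with equality if }\lambda_n>0 .
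\end{equation}

\section{Asymptotic Analysis}\label{sec:asym}

A campaign can be judged by the quality of its decision or by its sales. We take the two criteria in turn. Both are evaluated at the equilibrium of Theorem~\ref{thm:eq}, and $p$ stays fixed as $n$ grows.

\subsection{Asymptotic Correctness}

\begin{definition}
The \emph{correctness index} of $\Gamma(B,n)$ is
$$\theta(B,n)=\tfrac12\Pr(S\ge B\mid\omega=H)+\tfrac12\Pr(S<B\mid\omega=L).$$
\end{definition}

\begin{theorem}[\cite{AKS17}]\label{thm:cor}
$$\lim_{n\to\infty}\ \max_{1\le B\le n}\theta(B,n)=\frac{3p-1}{2p}.$$
\end{theorem}

We use two lemmas. The first comes from comparing the equilibrium with the trial value $\lambda=2q-1$, at which $q$ lies midway between the expected shares of buyers in the two states.

\begin{lemma}\label{lem:trial}
Fix $q\in(\frac12,1)$ and let $B=\lceil qn\rceil$. Then $\lambda_n>2q-1$ for all large $n$. Moreover, $x_n\to1$ and $y_n\to r$.
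\end{lemma}

The second relates the outcome of the campaign to the fate of a single pledge. Let $\chi$ be the indicator of the event $S\ge B$, and let $\delta_n=\frac{1}{2(1-p)\sqrt n}$.

\begin{lemma}\label{lem:size}
Consider any $\Gamma(B,n)$, profile $\sigma^\lambda$ and state $\omega$, and put $z=\lambda_\omega(\lambda)$. Then
$$E\Big[\frac Sn\,\chi\ \Big|\ \omega\Big]=z\varphi(z)\qquad\text{and}\qquad\big|\Pr(S\ge B\mid\omega)-\varphi(z)\big|\le\delta_n .$$
\end{lemma}

\subsubsection*{Proof Outline of Theorem \ref{thm:cor}.}
By Lemma~\ref{lem:size}, the correctness index is within $\delta_n$ of $\frac12(1+x_n-y_n)$. By \eqref{eq:low}, this expression never exceeds $1-\frac r2=\frac{3p-1}{2p}$. It approaches that value along the thresholds of Lemma~\ref{lem:trial}.

\subsection{Market Penetration}

\begin{definition}
The \emph{market penetration index} of $\Gamma(B,n)$ is $R(B,n)=E\big[\frac Sn\chi\big]$.
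\end{definition}

\begin{theorem}[\cite{AKS17}]\label{thm:pen}
$$\lim_{n\to\infty}\ \max_{1\le B\le n}R(B,n)=\frac1{2p}.$$
\end{theorem}

\subsubsection*{Proof Outline of Theorem \ref{thm:pen}.}
If low types opt out, then on average only half of the players pledge. Otherwise low types are indifferent, and the index is at most $\frac12(x_n+y_n)\le\frac{1+r}2=\frac1{2p}$. When $q$ is close to one, Lemma~\ref{lem:trial} shows that almost everybody pledges and that this bound is almost attained.

\section{Finite number of players}\label{sec:finite}

The same argument gives explicit estimates if Chebyshev's inequality takes the place of the law of large numbers. These estimates are not needed for the three theorems.

\begin{proposition}\label{prop:finite}
For all $n$ and $B\in\{1,\dots,n\}$,
$$\theta(B,n)\le\frac{3p-1}{2p}+\delta_n,\qquad R(B,n)\le\frac1{2p}.$$
If, in addition, $\frac n2<B<n$ and $\varepsilon:=\frac{2}{(2p-1)^2(n-B)}<1-p$, then
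$$\theta(B,n)\ge\frac{3p-1}{2p}-\frac\varepsilon2-\delta_n,\qquad
R(B,n)\ge\frac{1-\varepsilon}{2p}\Big(1-\frac{2(n-B)}{n-1}\Big).$$
\end{proposition}

For fixed $p$ and large $n$, the threshold $B=n-\lceil\sqrt n\,\rceil$ meets these conditions. It brings both indices within $O(n^{-1/2})$ of the limits in Theorems~\ref{thm:cor} and~\ref{thm:pen}.

\section{Concluding remarks}\label{sec:conc}

The two constants have a common origin. A low type must be willing to opt out, and so a pledge for a bad product is collected at least $r$ times as often as a pledge for a good one. In a large campaign with a suitable threshold, the two collection probabilities approach $r$ and $1$. This gives correctness $1-\frac r2$ and, when nearly everyone pledges, penetration $\frac{1+r}2$. As in \cite{AKS17}, these conclusions concern the symmetric non-trivial equilibrium of the simultaneous game. We make no claim about asymmetric equilibria or sequential campaigns.

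\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:ratio}}

Put $m=n-1$ and $k=B-1\ge1$. The derivative of $\varphi(z)=\sum_{j=k}^m\binom mj z^j(1-z)^{m-j}$ telescopes, because $(m-j)\binom mj=(j+1)\binom m{j+1}$. What remains is $\varphi'(z)=k\binom mk z^{k-1}(1-z)^{m-k}$. Hence, for $0<z<1$,
$$\frac{\varphi(z)}{\varphi'(z)}=\frac{z}{k\binom mk}\sum_{j=k}^m\binom mj\Big(\frac z{1-z}\Big)^{j-k}.$$
The right-hand side is positive and increasing, so $h=\varphi'/\varphi$ is positive and decreasing. For $\lambda<1$ we have $\lambda_L(\lambda)<\lambda_H(\lambda)$. Since also $p>1-p$,
$$(\log\rho)'(\lambda)=p\,h(\lambda_L(\lambda))-(1-p)\,h(\lambda_H(\lambda))>0 .$$
As $\rho$ is continuous on $[0,1]$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:eq}}

Consider a symmetric non-trivial profile in which high types buy with probability $\psi$ and low types with probability $\lambda$. In states $H$ and $L$, a pledge is collected with probabilities
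$$x=\varphi\big(p\psi+(1-p)\lambda\big),\qquad y=\varphi\big((1-p)\psi+p\lambda\big).$$
Both are positive, since $(\psi,\lambda)\ne(0,0)$. Buying pays $px-(1-p)y$ to a high type and $(1-p)x-py$ to a low type.

Suppose that the profile is an equilibrium with $\psi<1$. Then $px\le(1-p)y$, so $x<y$. A low type therefore loses by buying, and $\lambda=0$. But then $x=\varphi(p\psi)\ge\varphi((1-p)\psi)=y$, a contradiction. So only the profiles $\sigma^\lambda$ remain.

Each $\sigma^\lambda$ is non-trivial and has $x\ge y>0$, so buying is optimal for high types. A low type's payoff from buying is $px\,(r-\rho(\lambda))$. This is negative at $\lambda=1$, where $\rho=1$. Thus $\sigma^\lambda$ is an equilibrium if and only if
$$\big(\lambda=0\ \text{ and }\ \rho(0)\ge r\big)\qquad\text{or}\qquad\big(0<\lambda<1\ \text{ and }\ \rho(\lambda)=r\big).$$
If $B=1$, then $\rho\equiv1$ and the only solution is $\lambda=0$. If $B\ge2$, then $\rho$ is continuous and, by Lemma~\ref{lem:ratio}, increases strictly to $\rho(1)=1>r$. Again there is exactly one solution: it is $0$ if $\rho(0)\ge r$, and the unique root of $\rho(\lambda)=r$ otherwise. \qed

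\subsection{Proof of Lemma \ref{lem:trial}}

Let $t=2q-1\in(0,1)$. The numbers $\lambda_L(t)<\lambda_H(t)$ do not depend on $n$ and have average $q$, so $\lambda_L(t)<q<\lambda_H(t)$. Since $\frac{B-1}{n-1}\to q$, the weak law of large numbers gives $x(t)\to1$ and $y(t)\to0$.

For large $n$ we therefore have $B\ge2$ and $\rho(t)<r\le\rho(\lambda_n)$, where the last inequality is \eqref{eq:low}. Lemma~\ref{lem:ratio} yields $\lambda_n>t$. Consequently $1\ge x_n\ge x(t)\to1$. As $\lambda_n>0$, \eqref{eq:low} gives $y_n=rx_n\to r$. \qed

\subsection{Proof of Lemma \ref{lem:size}}

Condition on $\omega$ throughout. The actions are then independent Bernoulli variables with mean $z$. By symmetry, $E[\frac Sn\chi]=E[a_1\chi]=z\varphi(z)$. Subtracting $zE[\chi]$ and applying the Cauchy--Schwarz inequality, we get
$$z\,\big|\varphi(z)-E[\chi]\big|=\Big|E\Big[\Big(\frac Sn-z\Big)\chi\Big]\Big|\le\sqrt{\frac{z(1-z)}n}\le\frac1{2\sqrt n}.$$
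Divide by $z\ge1-p$. \qed

\subsection{Proof of Theorem \ref{thm:cor}}

By Lemma~\ref{lem:size}, for every $B$,
\begin{equation}\label{eq:theta}
\big|\theta(B,n)-\tfrac12(1+x_n-y_n)\big|\le\delta_n .
\end{equation}
By \eqref{eq:low}, $x_n-y_n\le(1-r)x_n\le1-r$. Hence $\max_B\theta(B,n)\le1-\frac r2+\delta_n$. For $B=\lceil\frac34n\rceil$, Lemma~\ref{lem:trial} gives $x_n-y_n\to1-r$, and so $\theta(B,n)\to1-\frac r2$. The maximum therefore converges to $1-\frac r2=\frac{3p-1}{2p}$. \qed

\subsection{Proof of Theorem \ref{thm:pen}}

By Lemma~\ref{lem:size}, for every $B$,
\begin{equation}\label{eq:R}
R(B,n)=\tfrac12\lambda_H(\lambda_n)\,x_n+\tfrac12\lambda_L(\lambda_n)\,y_n\ \ge\ \tfrac12\lambda_n(x_n+y_n).
\end{equation}
If $\lambda_n=0$, the equality in \eqref{eq:R} gives $R(B,n)\le\frac12p+\frac12(1-p)<\frac1{2p}$. If $\lambda_n>0$, then $y_n=rx_n$, and it gives $R(B,n)\le\frac12(x_n+y_n)\le\frac{1+r}2=\frac1{2p}$.

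For the lower bound, fix $q\in(\frac12,1)$ and take $B=\lceil qn\rceil$. By \eqref{eq:R} and Lemma~\ref{lem:trial},
$$\liminf_{n\to\infty}\ \max_B R(B,n)\ge(2q-1)\,\frac{1+r}2=\frac{2q-1}{2p}.$$
Let $q$ tend to $1$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}

The upper bounds were obtained in the last two proofs. For the lower bounds, put $d=n-B$ and use the trial value $t=1-\frac{2d}{n-1}$. The assumption $\frac n2<B<n$ gives $B\ge2$ and $t\in[0,1)$.

A pledge is collected exactly when at most $d$ of the other players opt out. Under $\sigma^t$, the number who do so is binomial, with mean $2(1-p)d$ in state $H$ and $2pd$ in state $L$. These means lie at distance $(2p-1)d$ below and above $d$, respectively, and both variances are at most $2d$. By Chebyshev's inequality, $x(t)\ge1-\varepsilon$ and $y(t)\le\varepsilon$.

Since $\varepsilon<1-p$, we get $\rho(t)\le\frac{\varepsilon}{1-\varepsilon}<r\le\rho(\lambda_n)$. Lemma~\ref{lem:ratio} gives $\lambda_n>t\ge0$, and hence $x_n\ge1-\varepsilon$ and $y_n=rx_n$. Substituting in \eqref{eq:theta} and \eqref{eq:R},
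$$\theta(B,n)\ge\frac{1+(1-r)(1-\varepsilon)}2-\delta_n\ge1-\frac r2-\frac\varepsilon2-\delta_n$$
and $R(B,n)\ge t\,(1-\varepsilon)\frac{1+r}{2}$, as claimed. \qed

\end{document}
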